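# HOW WIDE MUST A RELU STUDENT BE FOR FEATURE KERNEL DISTILLATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature Kernel Distillation (FKD) trains a student Neural Network (NN) to match the averaged correlation kernel of a teacher ensemble, penalising the $p$-th power of each pairwise error. The distilled features usually follow a ReLU, and so are nonnegative. We ask what this constraint costs, and determine the optimal worst-case FKD loss up to constants depending only on $p$. Let the student have width $m$, and let the teachers have width $w$ each, with total width above a constant multiple of $m$. Signed features give loss of order $m^{-p/2}$ for every $p\geq1$. We prove that ReLU features match this rate for $p\leq2$, whereas for $p>2$ their optimal loss is of order $m^{-p/2}\min\{w,m\}^{p/2-1}$. The squared loss used in practice is thus the largest power for which ReLU costs only a constant factor. Our upper bound samples teacher neurons and then repairs the norm of every feature vector. Our lower bound holds for students of any depth, and is already attained by four teachers of the student's own width.

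## 1 INTRODUCTION & BACKGROUND

Knowledge Distillation (KD) compresses a large teacher, or an ensemble of teachers, into one student (Hinton et al., 2015). One family of methods transfers the teacher's similarities between pairs of inputs (Passalis & Tefas, 2018; Park et al., 2019; Tung & Mori, 2019). These methods make sense for any student width, which raises the question of how much width they need.

We study this question for FKD (He & Ozay, 2022). Let $\hat{\mathcal D}$ be a distribution on a finite input set $\mathcal X$. A last-layer feature map $h:\mathcal X\to\mathbb R^m\setminus\{0\}$ has *correlation kernel*
$$\rho(x,x')=\frac{\langle h(x),h(x')\rangle}{\|h(x)\|\,\|h(x')\|}.$$
Teachers with correlation kernels $\rho_1,\dots,\rho_E$ define the target $\rho_{\mathcal T}=\frac1E\sum_e\rho_e$, and a student with correlation kernel $\rho_{\mathcal S}$ pays
$$\mathbb D_p=\mathbb E_{x,x'\overset{\text{i.i.d.}}{\sim}\hat{\mathcal D}}\,\big|\rho_{\mathcal S}(x,x')-\rho_{\mathcal T}(x,x')\big|^p.\tag{1}$$
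He & Ozay use $p=2$, and leave the effect of other metrics to future work.

In standard VGG & ResNet models, $h$ is obtained by pooling ReLU activations. The student must therefore fit Eq. (1) with vectors that are both *nonnegative* and of *unit norm*. Classical tools handle each constraint separately. Random projection (Johnson & Lindenstrauss, 1984) tolerates normalisation, but creates negative coordinates. Sampling neurons (Pisier, 1981; Rahimi & Recht, 2007) preserves signs, but can be ruined by normalisation.

**Our contributions** We find the minimax value of Eq. (1) under both constraints, as a function of student width, teacher width & ensemble size. Section 2 explains why the usual compression methods fall short. Section 3 gives our main result, Theorem 2, which shows a transition at $p=2$. Section 4 describes the optimal construction and the consequences for choosing a distillation loss. Complete proofs are in the appendix.

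## 2 MOTIVATION FOR A WIDTH LAW

We constrain only the width and sign of the last layer.

**Definition 1** (Minimax FKD loss). *A ReLU model of width $m$ is a map $\mathcal X\to\mathbb R^m_{\geq0}\setminus\{0\}$, and a signed model of width $m$ is a map $\mathcal X\to\mathbb R^m\setminus\{0\}$. Let*
$$\mathrm{Loss}^+_p(m;w,E)=\sup_{\hat{\mathcal D},\,\rho_{\mathcal T}}\ \min_{\text{ReLU students of width }m}\mathbb D_p,$$
*where the supremum is over all finitely supported $\hat{\mathcal D}$ and all ensembles of at most $E$ ReLU teachers of width $w$. Define $\mathrm{Loss}^\pm_p$ in the same way, with the same teachers but signed students.*

On finitely many inputs, any such ReLU model is realised by a ReLU layer of width $m$ placed on a sufficiently wide hidden layer. Conversely, a lower bound on $\mathrm{Loss}^+_p$ applies to every architecture with nonnegative last-layer features, however it is trained. Narrower models are included by padding with zeros.

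If $m\geq Ew$, concatenating the normalised teachers gives zero loss. For smaller $m$ there are two obvious strategies.

**Keeping some teachers.** For $m\geq w$, averaging $\lfloor m/w\rfloor$ random teachers gives loss $O((w/m)^{p/2})$. This bound is uninformative when the student and teachers share an architecture.

**Keeping some neurons.** Take $N$ equally likely inputs and one teacher, with a constant neuron and a private indicator neuron for each input. Distinct inputs have correlation $1/2$. If we keep $m\leq N/2$ neurons, with any weights, then half of the inputs retain at most the constant neuron. Their correlations are all $1$, or undefined. So pruning gives no worst-case decay in $m$.

There is also a reason to consider $p>2$. In the multi-view analyses of Allen-Zhu & Li (2020) and He & Ozay (2022), distillation helps on a rare group of single-view inputs. On any group of mass $\mu$, Hölder's inequality bounds the mean absolute kernel error by
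$$(\mathbb D_p/\mu^2)^{1/p}.\tag{2}$$
A larger $p$ weakens the dependence on $\mu$, provided that the student can make $\mathbb D_p$ correspondingly small.

## 3 THEORETICAL ANALYSIS OF STUDENT WIDTH

We write $\asymp_p$ for equality up to positive factors depending only on $p$, and $c_p,C_p$ for such factors. We first record the benchmark for signed students, which follows from standard projection & packing arguments.

**Theorem 1** (Signed students). *Let $1\leq p<\infty$, $w\geq2$ and $1\leq m\leq Ew/130$. Then*
$$\mathrm{Loss}^\pm_p(m;w,E)\asymp_p m^{-p/2}.$$

Our main result is the corresponding law for ReLU students.

**Theorem 2** (ReLU is free up to $p=2$ and polynomially costly beyond). *Let $1\leq p<\infty$, $w\geq2$ and $1\leq m\leq Ew/130$. Then:*

- *For $p\leq2$: $\ \mathrm{Loss}^+_p(m;w,E)\asymp_p m^{-p/2}$.*
- *For $p\geq2$: $\ \mathrm{Loss}^+_p(m;w,E)\asymp_p m^{-p/2}\min\{w,m\}^{p/2-1}$.*

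*The upper bounds hold for all $m\geq1$.*

Neither rate depends on the number of inputs. When $w\geq m$, the loss is of order $1/m$ for *every* $p\geq2$.

*Proof outline for Theorem 2.* For the upper bound, we sample $m$ teacher neurons. Lemma 1 shows that each sampled vector can be brought to unit norm using coordinatewise relative changes whose Euclidean length is typically $O(1)$, together with an addition to one random coordinate. We then show that such a repair perturbs the kernel by the same order as the sampling did (App. B). For the lower bound, we build a hierarchy of inputs that forces the student to divide its neurons among separate clusters (App. C). The lower bound for $p\leq2$ follows from Theorem 1.

> **Intuition: why nonnegative neurons cannot be shared**
>
> Nearly orthogonal nonnegative vectors must use nearly disjoint neurons. Also, if one input's features are the sum of two others', then those two must stay within its neurons, since nothing can cancel. Repeating these constraints down a binary tree divides the student's neurons among about $w$ leaves. Each leaf receives about $m/w$ neurons, so similarities within it have error $\sqrt{w/m}$. These pairs have probability about $1/w$, giving loss $w^{-1}(w/m)^{p/2}$. At $p=2$ the factors of $w$ cancel.

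Solving for $m$, and recalling that $m=Ew$ gives zero loss, answers the question in our title.

**Corollary 1** (Required width). *Let $p\geq2$, $w\geq2$ and $0<\varepsilon\leq1$. The least width at which ReLU students can reach $\mathbb D_p^{1/p}\leq\varepsilon$, for every dataset and every ensemble of at most $E$ ReLU teachers of width $w$, is*
$$\asymp_p\ \min\big\{Ew,\ \ \varepsilon^{-2}w^{1-2/p},\ \ \varepsilon^{-p}\big\}.$$

Theorem 2 also has a matrix form. A correlation matrix is *completely positive* if it is the Gram matrix of nonnegative vectors, and its *cp-rank* is their least possible dimension. Every $N\times N$ completely positive correlation matrix lies within Frobenius distance $O(N/\sqrt m)$ of a correlation matrix with cp-rank at most $m$.

## 4 CONSEQUENCES FOR FKD IN PRACTICE

**Sample & repair.** Alg. 1 attains the upper bounds of Theorem 2 in expectation. It does not depend on $p$. Here $u_e$ is the normalised feature vector of teacher $e$, $\circ$ is the coordinatewise product, and $\mathbf e_j$ is a standard basis vector.

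---

**Algorithm 1** A rate-optimal ReLU student.

1. Give each teacher neuron $\omega=(e,i)$ the probability $q_\omega=\frac1{2E}\big(\mathbb E_x[u_{e,i}(x)^2]+\frac1w\big)$, and put $\xi_\omega(x)=u_{e,i}(x)/\sqrt{Eq_\omega}$.
2. Draw $\omega_1,\dots,\omega_m$ i.i.d. from $q$. Put $g_k(x)=\min\{\xi_{\omega_k}(x)/\sqrt m,\,1\}$ and $b=\min\{2w/m,\,1\}$.
3. For each $x$, choose $\eta\in[-1,1]^m$ minimising $\|\eta\|+\sqrt{(1-\|\tilde g\|^2)/b}$, where $\tilde g=g(x)\circ(\mathbf 1+\eta)$, subject to $\|\tilde g\|\leq1$.
4. For each $x$, independently draw $J(x)$ uniformly from $[m]$. Return $h(x)=\tilde g+\beta\mathbf e_{J(x)}$, with $\beta\geq0$ chosen so that $\|h(x)\|=1$.

---

**A small squared loss hides large errors.** ReLU leaves the rate at $p=2$ unchanged, but it changes how the errors must be distributed.

**Corollary 2** (Outliers are unavoidable). *There is an absolute constant $c>0$ with the following property. For every power of two $m\geq2$, there are a dataset with fewer than $5m$ distinct inputs and four ReLU teachers of width $m$ such that, for any $A>0$, every ReLU student of width $m$ with $\mathbb D_2\leq A/m$ satisfies*
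$$\mathbb P_{x,x'}\Big[\,|\rho_{\mathcal S}-\rho_{\mathcal T}|>\sqrt{c/A}\,\Big]\geq c/m.$$

On the same data, a normalised Gaussian projection gives a signed student with $\mathbb D_2=O(1/m)$ whose error is $O(\sqrt{\log m/m})$ on every pair.

**Choice of exponent.** For signed students, the bound in Eq. (2) becomes informative once $m\gg\mu^{-4/p}$, so raising $p$ helps. For ReLU students with $m\leq w$, it requires $m\gg\mu^{-2}$ in the worst case for every $p\geq2$.

**Shifting before normalising.** The gap disappears if the student's kernel is computed from $h-\mathbf 1$, because every signed unit vector has this form with $h\geq0$. This suggests subtracting an offset from the student's features whenever FKD is used with $p>2$.

## 5 RELATED WORK

**NN Knowledge Distillation.** He & Ozay (2022) introduced FKD and analysed its generalisation on multi-view data, building on Allen-Zhu & Li (2020). Sarkar & Deka (2026) study minimum student width through a capacity model for sparse features in superposition. Our bounds concern the FKD loss itself, and assume no model of the teacher's features.

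**Sampling neurons.** The $1/m$ rate for squared error *without normalisation* is Maurey's argument (Pisier, 1981), which also underlies random features (Rahimi & Recht, 2007). Data-dependent sampling as in step 1 is standard too (e.g. Bach, 2017). For $p>2$, applying the approximate Carathéodory theorem of Barman (2015) to our rescaled neurons gives $O(w^{p-2}m^{-p/2})$, again without normalisation. Theorem 2 enforces every norm exactly, and replaces $w^{p-2}$ by the optimal factor. The cost in step 3 is modelled on the convex distance of Talagrand (1995).

**Dimension reduction.** For signed vectors, Alon & Klartag (2017) and Larsen & Nelson (2017) give sharp worst-pair bounds. The last step of our lower bound is the trace argument of Welch (1974). Allen-Zhu et al. (2014) rule out Johnson–Lindenstrauss maps given by nonnegative matrices, whereas our student may be an arbitrary nonlinear map. The exponent $1-2/p$ in Corollary 1 also occurs in the space complexity of frequency moments (Indyk & Woodruff, 2005), although we use no result from that setting.

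**Nonnegative Gram matrices.** The closest work is by Abbasi et al. (2020). For $N$ nonnegative unit vectors $u_i$, they obtain entrywise error $\varepsilon$ with cp-rank $O(N\max_i\|u_i\|_1^2/\varepsilon^2)$. For the averaged error in Eq. (1), our bounds need neither $N$ nor the $\ell_1$ norms. Nonnegative unit vectors are also square roots of probability vectors. Reductions of their dimension that preserve Hellinger distances are known for sufficiently smooth distributions (Kyng et al., 2010), or up to a rescaling of distances (Abdullah et al., 2015). Eq. (1) permits neither relaxation.

## 6 CONCLUSION

We have determined the minimax FKD loss of a ReLU student for every exponent $p\geq1$. Up to $p=2$, nonnegativity and normalisation together cost a constant factor. Beyond $p=2$ they cost a factor of order $\min\{w,m\}^{p/2-1}$. Proposition 1 below shows that nonnegativity alone is responsible.

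**Limitations & future work.** Our results are worst-case statements about what a last layer can represent. They do not bound the size of earlier layers or analyse gradient descent, and we have not tested the suggestions of Section 4 experimentally. We have not optimised the constants, or found the exact rate for $Ew/130<m<Ew$. It would be interesting to know whether ReLU & signed students have the same leading constant at $p=2$.

# APPENDIX

Throughout, a prime on a function of the input denotes evaluation at $x'$, so $g=g(x)$ and $g'=g(x')$.

## A PROOF OF THEOREM 1

**Upper bound.** Let $u=E^{-1/2}(u_1,\dots,u_E)$, so that $\|u\|=1$ and $\rho_{\mathcal T}=\langle u,u'\rangle$. Put $g=Gu/\sqrt m$, where $G$ has $m$ rows of independent standard Gaussians, and let $h=g/\|g\|$.

For every pair, including $x=x'$, the product $\langle g,g'\rangle$ averages $m$ i.i.d. variables with mean $\rho_{\mathcal T}(x,x')$ and uniformly bounded moments of each order. Its deviation therefore has $L^p$ norm at most $C_pm^{-1/2}$. Moreover,
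$$|\langle h,h'\rangle-\langle g,g'\rangle|\leq\big|1-\|g\|\|g'\|\big|\leq\big|1-\|g\|^2\big|+\big|1-\|g'\|^2\big|.$$
Hence $\mathbb E\,\mathbb D_p\leq C_pm^{-p/2}$.

**Lower bound.** Let $s=\min\{\lfloor w/2\rfloor,43m\}$, $E_0=\lceil43m/s\rceil$ and $d=E_0s$. Then $43m\leq d<86m$. Also $E_0\leq E$, since either $E_0=1$ or $s\geq w/3$.

Take inputs $z$ uniform on $\{\pm1\}^d$. Each of $E_0$ teachers reads its own block of $s$ coordinates, and outputs $(z_i)_+$ and $(-z_i)_+$ for each. Then $\rho_{\mathcal T}(z,z')=\frac12+\frac{\langle z,z'\rangle}{2d}$.

Suppose a signed student has $\mathbb D_1\leq1/(32\sqrt d)$. In $L^1$ of the cube, define
$$\phi_{z'}=\langle\cdot,z'\rangle/\sqrt d,\qquad\psi_{z'}=\sqrt d\,\big(2\rho_{\mathcal S}(\cdot,z')-1\big).$$
All the $\psi_{z'}$ lie in one subspace of dimension at most $m+1$. By Markov's inequality, at least half of the $z'$ satisfy $\|\phi_{z'}-\psi_{z'}\|_{L^1}\leq1/8$.

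Hoeffding's inequality gives $\mathbb P_z[\langle z,z'\rangle>d/2]\leq\exp(-d/8)$. So from that half we can greedily select at least $\frac12\exp(d/8)$ points with pairwise inner products at most $d/2$. For two selected points, Khintchine's inequality gives
$$\|\phi_{z'}-\phi_{z''}\|_{L^1}\geq\|z'-z''\|/\sqrt{3d}>1/2.$$
The corresponding $\psi$'s are thus more than $1/4$ apart, and have norm at most $9/8$. Comparing volumes allows at most $10^{m+1}$ of them. This is a contradiction, since $\frac12\exp(43m/8)>10^{m+1}$. Therefore $\mathbb D_p\geq\mathbb D_1^p\geq(32\sqrt{86m})^{-p}$. $\square$

## B PROOF OF THE UPPER BOUND IN THEOREM 2

### B.1 THE COST OF REPAIRING ONE NORM

**Lemma 1.** *Let $0<b\leq1$, and let $g_1,\dots,g_m$ be i.i.d. in $[0,\sqrt b]$. Suppose $\mathbb E\|g\|^2\leq1$, with equality if $b<1$. Let $R$ be the minimum value in step 3 of Alg. 1. Then*
$$\mathbb P[R>\sqrt{2t}]\leq4\exp(-t/8)\qquad\text{for all }t\geq1.$$

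> **Intuition:**
>
> The norm fluctuates mainly because of the largest coordinates. Ordinary normalisation passes this fluctuation on to every coordinate. We instead make each relative change proportional to $g_k^2$, up to a cap.

*Proof.* The minimum exists, because the feasible set is compact and contains $\eta=-\mathbf 1$. We use two standard bounds for independent variables $Y_k\geq0$:

**(a)** (Bernstein.) If $Y_k\leq1$ and $\sum_k\mathbb EY_k^2\leq t$, then $\mathbb P[\sum_k(Y_k-\mathbb EY_k)\geq t]\leq\exp(-3t/8)$.

**(b)** (Maurer, 2003.) For $s>0$, $\mathbb P[\sum_k(Y_k-\mathbb EY_k)\leq-s]\leq\exp\big(-s^2/(2\sum_k\mathbb EY_k^2)\big)$.

Write $Z_k=g_k^2$. For $\nu\in[0,1]^m$ and $\sigma\in\{\pm1\}$, observe that
$$1\text{ lies between }\sum_kZ_k\text{ and }\sum_kZ_k(1+\sigma\nu_k)\quad\Longrightarrow\quad R\leq\|\nu\|.\tag{3}$$
Indeed, choose $\alpha\in[0,1]$ with $\sum_kZ_k(1+\sigma\alpha\nu_k)=1$. Then $\eta_k=\sqrt{1+\sigma\alpha\nu_k}-1$ gives $\|\tilde g\|=1$ and $|\eta_k|\leq\nu_k$.

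Each $\nu$ chosen below has i.i.d. coordinates in $[0,1]$ with $m\mathbb E\nu_1^2\leq t$. Applying (a) to $\nu_k^2$ then gives
$$\mathbb P[\|\nu\|^2\geq2t]\leq\exp(-3t/8).\tag{4}$$

*Vectors that are too long.* If $m\mathbb P[Z_1>0]\leq t$, take $\nu_k=\mathbb 1\{Z_k>0\}$, so that $\sum_kZ_k(1-\nu_k)=0$.

Otherwise, by continuity there is a deterministic $\lambda>0$ for which $\nu_k=\min\{1,\lambda Z_k\}$ satisfies $m\mathbb E\nu_1^2=t$. Then
$$\lambda\sum_kZ_k(1-\nu_k)=\sum_k\nu_k(1-\nu_k),$$
and the right side has mean $m\mathbb E\nu_1-t\leq\lambda-t$. By (a), $\sum_kZ_k(1-\nu_k)\leq1$ except with probability at most $\exp(-3t/8)$.

In both cases, Eqs. (3) and (4) give
$$\mathbb P[\|g\|\geq1,\ R>\sqrt{2t}]\leq2\exp(-3t/8).$$

*Vectors that are too short.* If $b=1$, then $\eta=0$ gives $R\leq1$ whenever $\|g\|<1$. So assume $b<1$, in which case $m\mathbb EZ_1=1$, and put $v=m\mathbb EZ_1^2$.

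If $v\leq tb^2$, then (b) gives $1-\|g\|^2\leq tb$ except with probability at most $\exp(-t/2)$. When this holds and $\|g\|<1$, the choice $\eta=0$ gives $R\leq\sqrt t$.

If $v>tb^2$, take $\lambda=\sqrt{t/v}<1/b$ and $\nu_k=\lambda Z_k$, so that $m\mathbb E\nu_1^2=t$. Now
$$\lambda\sum_kZ_k(1+\nu_k)=\sum_k\nu_k(1+\nu_k)$$
has mean $\lambda+t$, and the second moments of its terms sum to at most $4t$. By (b), $\sum_kZ_k(1+\nu_k)\geq1$ except with probability at most $\exp(-t/8)$. We again apply Eqs. (3) and (4).

In every case $\mathbb P[\|g\|<1,\ R>\sqrt{2t}]\leq2\exp(-t/8)$. Adding the two bounds proves the lemma. $\square$

### B.2 THE SAMPLED KERNEL

By Jensen's inequality $\mathbb D_p\leq\mathbb D_2^{p/2}$ for $p\leq2$, so it suffices to treat $p\geq2$. We show that Alg. 1 has $\mathbb E\,\mathbb D_p\leq C_p\kappa$, where
$$\kappa=\frac{b^{p/2-1}}m\leq2^{p/2-1}m^{-p/2}\min\{w,m\}^{p/2-1}.$$

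Since each $u_e$ has unit norm, $q$ is a probability vector, and
$$\mathbb E_\omega[\xi_\omega\xi'_\omega]=\rho_{\mathcal T}(x,x'),\qquad\xi_\omega(x)^2\leq2w,\qquad\mathbb E_x\,\xi_\omega(x)^2\leq2.$$
Consequently, for every draw of neurons and every $k$,
$$g_k(x)^2\leq b,\qquad\mathbb E_x\,g_k(x)^2\leq2/m.\tag{5}$$
If $b<1$, no clipping occurs in step 2. Lemma 1 therefore applies to $g(x)$ for each fixed $x$. Also $\mathbb E\exp(\|g\|^2)\leq\exp(2)$, since $\exp(y)\leq1+2y$ on $[0,1]$. Thus each moment of $R(x)$ and of $\|g(x)\|$ is bounded by a constant depending only on its order.

**A square function.** Let $S(x,x')^2=\sum_kg_k^2g_k'^2$. By Eq. (5), $S^2\leq b\|g\|^2$ and $\mathbb E_{x'}S^2\leq2\|g\|^2/m$. So for every draw and every $x$,
$$\mathbb E_{x'}S^p\leq2\kappa\|g(x)\|^p.$$
The right side does not involve $x'$. Multiplying by $1+R(x)^p$ and using the moment bounds gives
$$\mathbb E\big[(1+R^p)S^p\big]\leq C_p\kappa,\tag{6}$$
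where the expectation is now over the draw and both inputs.

**Sampling error.** Let $\bar\rho(x,x')$ be the mean of $\langle g,g'\rangle$ over the draw. Symmetrisation and Khintchine's inequality give
$$\mathbb E|\langle g,g'\rangle-\bar\rho|^p\leq(2\sqrt p)^p\,\mathbb ES^p\leq C_p\kappa.\tag{7}$$

**Clipping error.** If $b<1$, then $\bar\rho=\rho_{\mathcal T}$. If $b=1$, clipping lowers $\xi_\omega$ by at most $\xi_\omega^2/\sqrt m$, so
$$0\leq\rho_{\mathcal T}-\bar\rho\leq m^{-1/2}\,\mathbb E_\omega[\xi_\omega^2\xi'_\omega+\xi_\omega\xi_\omega'^2].$$
The numbers $q_\omega\xi_\omega(x)^2$ sum to one. By Jensen's inequality,
$$\mathbb E_{x'}\big(\mathbb E_\omega[\xi_\omega^2\xi'_\omega]\big)^2\leq\mathbb E_{x'}\mathbb E_\omega[\xi_\omega^2\xi_\omega'^2]\leq2.$$
Since $\rho_{\mathcal T}-\bar\rho\leq1$ and $\kappa=1/m$ in this case, we obtain
$$\mathbb E|\rho_{\mathcal T}-\bar\rho|^p\leq8\kappa.\tag{8}$$

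### B.3 THE EFFECT OF THE REPAIR

The output $h$ is nonnegative with unit norm, so pairs with $x=x'$ have zero error. Since $\tilde g\geq0$, we have $\beta^2\leq1-\|\tilde g\|^2\leq bR^2$.

For $x\neq x'$, expand $\langle h,h'\rangle$. Using $|\eta_k|,|\eta'_k|\leq1$ and the Cauchy–Schwarz bound $\sum_kg_kg'_k|\eta_k|\leq RS$, we get
$$|\langle h,h'\rangle-\langle g,g'\rangle|\leq2(R+R')S+2R\,g'_{J}+2R'g_{J'}+bRR'\,\mathbb 1\{J=J'\}.$$
We bound the $p$-th moment of each term on the event $x\neq x'$.

1. The first contributes at most $C_p\kappa$, by Eq. (6) and symmetry.
2. By Eq. (5), $\mathbb E_{x'}\,g_k(x')^p\leq2\kappa$ for every draw and every $k$. So the second contributes at most $2^{p+1}\kappa\,\mathbb ER^p$. The third is symmetric.
3. The indices $J,J'$ are independent of each other and of $R,R'$. So the last contributes at most $b^p\,\mathbb E(RR')^p/m\leq C_p\kappa$.

Together with Eqs. (7) and (8), this gives $\mathbb E\,\mathbb D_p\leq C_p\kappa$. Some outcome of Alg. 1 therefore attains the bound. $\square$

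## C PROOF OF THE LOWER BOUND IN THEOREM 2

The following result does not require the student's features to have unit norm.

**Proposition 1.** *Let $L$ and $d$ be powers of two with $2m\leq Ld<4m$. There are a distribution on $2L-1+2Ld$ inputs and $d$ ReLU teachers of width $2L$ such that, for every $p\geq2$ and every $h:\mathcal X\to\mathbb R^m_{\geq0}$,*
$$\mathbb E_{x,x'}\big|\langle h(x),h(x')\rangle-\rho_{\mathcal T}(x,x')\big|^p\geq c_p\,L^{p/2-1}m^{-p/2}.$$

### C.1 THE TEACHER ENSEMBLE

Take a complete binary tree with $L=2^H$ leaves. Every teacher has two neurons $(\ell,+)$ and $(\ell,-)$ for each leaf $\ell$. Let $\mathcal Z\subset\{\pm1\}^d$ consist of the rows of a Hadamard matrix of order $d$ and their negatives. There are two kinds of input:

- Each node $v$ at depth $j$ is an input of *level* $j$. Every teacher outputs the normalised indicator of all neurons belonging to leaves under $v$.
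- Each pair $(\ell,z)$, with $\ell$ a leaf and $z\in\mathcal Z$, is a *pattern*, of level $H+1$. Teacher $e$ outputs the basis vector of neuron $(\ell,z_e)$.

In particular,
$$\rho_{\mathcal T}\big((\ell,z),(\ell,z')\big)=\tfrac12+\tfrac{\langle z,z'\rangle}{2d}.\tag{9}$$
Give level $j$ total mass $\pi_j$ proportional to $2^{j/4}$, spread uniformly over its inputs. Summing the geometric series shows that
$$\pi_{H+1}\geq1/7,\qquad\pi_j\geq2^{-(H-j)/4}/9\quad(0\leq j\leq H).$$

For $j<H$, a *split* of level $j$ is a triple $(v,a,a')$ consisting of a node at depth $j$ and its two children. A split of level $H$ consists of a leaf $v=\ell$ and an unordered pair of patterns $(\ell,z),(\ell,-z)$. In every split, and for every teacher,
$$\langle u_e(a),u_e(a')\rangle=0,\qquad u_e(v)=\frac{u_e(a)+u_e(a')}{\sqrt2}.\tag{10}$$
The number of splits of level $j$ is $n_j=2^j$ for $j<H$, and $n_H=Ld$. In both cases $n_j\leq4m\,2^{-(H-j)}$.

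### C.2 A SMALL LOSS PRESERVES THE SPLITS

Fix $h$, and write $\Delta=\langle h,h'\rangle-\rho_{\mathcal T}$ and $\mathbb D=\mathbb E|\Delta|^p$. The *error* $\epsilon$ of a split is the largest value of $|\Delta|$ over the nine ordered pairs of its inputs. Let $\epsilon_j$ be the average error over splits of level $j$.

Share the mass of each input equally among the splits of level $j$ that contain it. Each input of such a split then holds mass at least $\pi_j/(2n_j)$. Counting only pairs within a split, and using Jensen's inequality,
$$\mathbb D\geq\Big(\frac{\pi_j}{2n_j}\Big)^2\sum_{\text{splits of level }j}\epsilon^p\geq\frac{\pi_j^2}{4n_j}\,\epsilon_j^p.$$
Thus $\epsilon_j^p\leq1296\,m\mathbb D\cdot2^{-(H-j)/2}$, and
$$\sum_{j=0}^H\sqrt{\epsilon_j}\leq\frac{(1296\,m\mathbb D)^{1/(2p)}}{1-2^{-1/(4p)}}.$$
If the left side exceeds $1/20$, then $\mathbb D\geq c_p/m$. This proves Proposition 1, because $L<4m$. We may therefore assume that
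$$\sum_{j=0}^H\sqrt{\epsilon_j}\leq\frac1{20}.\tag{11}$$

### C.3 THE STUDENT MUST DIVIDE ITS NEURONS

We assign to each node $v$ a set $O_v\subseteq[m]$ of student neurons that it *owns*. The root owns all of them. Each node passes each of its neurons to the child on which that neuron is more active, breaking ties arbitrarily. The sets $O_\ell$ at the leaves then partition $[m]$. Let
$$s_v^2=\sum_{k\notin O_v}h_k(v)^2,$$
and let $M_j$ be the root mean square of $s_v$ over nodes at depth $j$. Note that $M_0=0$.

Consider a split $(v,a,a')$ of any level, with error $\epsilon$. Expanding the squared norm and using Eq. (10) gives
$$\Big\|\frac{h(a)+h(a')}{\sqrt2}-h(v)\Big\|^2\leq(1+\sqrt2)^2\epsilon\leq6\epsilon.$$
Because $h$ is nonnegative, it follows that
$$\frac12\sum_{k\notin O_v}\big(h_k(a)^2+h_k(a')^2\big)\leq\frac12\sum_{k\notin O_v}\big(h_k(a)+h_k(a')\big)^2\leq(s_v+\sqrt{6\epsilon})^2.\tag{12}$$

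Now suppose the split has level $j<H$. A neuron $k\in O_v$ contributes $\min\{h_k(a),h_k(a')\}^2$ to $s_a^2+s_{a'}^2$. Again by nonnegativity, these contributions sum to at most $\langle h(a),h(a')\rangle\leq\epsilon$. Hence
$$\tfrac12(s_a^2+s_{a'}^2)\leq(s_v+\sqrt{6\epsilon})^2+\tfrac\epsilon2\leq(s_v+3\sqrt\epsilon)^2.$$
Averaging over the level and applying Minkowski's inequality gives $M_{j+1}\leq M_j+3\sqrt{\epsilon_j}$. By Eq. (11),
$$M_H+3\sqrt{\epsilon_H}\leq3/20.\tag{13}$$

### C.4 EACH LEAF HAS TOO FEW NEURONS

Define the contrast vectors
$$y_{\ell,z}=\frac{h(\ell,z)-h(\ell,-z)}{\sqrt2},\qquad\Sigma_\ell=\mathbb E_z\big[y_{\ell,z}y_{\ell,z}^\top\big].$$
From now on, expectations over $\ell$, $z$ and $z'$ are uniform and independent.

If the corresponding split has error $\epsilon$, then $\|y_{\ell,z}\|^2\geq1-2\epsilon$. By nonnegativity, the squared norm of $y_{\ell,z}$ outside $O_\ell$ is at most the left side of Eq. (12). Averaging, and using Eqs. (11) and (13),
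$$\mathbb E_\ell\sum_{k\in O_\ell}(\Sigma_\ell)_{kk}\geq1-2\epsilon_H-(M_H+3\sqrt{\epsilon_H})^2\geq0.97.$$
On the other hand, $\sum_{k\in O_\ell}(\Sigma_\ell)_{kk}\leq\sqrt{|O_\ell|}\,\|\Sigma_\ell\|_F$, and $\mathbb E_\ell|O_\ell|=m/L$. By Cauchy–Schwarz,
$$\Big(\mathbb E_{\ell,z,z'}\langle y_{\ell,z},y_{\ell,z'}\rangle^2\Big)^{1/2}=\big(\mathbb E_\ell\|\Sigma_\ell\|_F^2\big)^{1/2}\geq0.97\sqrt{L/m}.\tag{14}$$

Let $\delta$ be the root mean square of $\Delta$ over pairs of patterns at the same leaf. By Eq. (9),
$$\langle y_{\ell,z},y_{\ell,z'}\rangle=\frac{\langle z,z'\rangle}d+\frac12\sum_{\sigma,\sigma'\in\{\pm1\}}\sigma\sigma'\,\Delta\big((\ell,\sigma z),(\ell,\sigma'z')\big).$$
The first term has root mean square $d^{-1/2}\leq\sqrt{L/(2m)}$. The second has root mean square at most $2\delta$. Comparing with Eq. (14) yields $\delta\geq\frac18\sqrt{L/m}$.

Two independent inputs are patterns at the same leaf with probability $\pi_{H+1}^2/L\geq1/(49L)$. Since $p\geq2$,
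$$\mathbb D\geq\frac{\delta^p}{49L}\geq\frac{L^{p/2-1}m^{-p/2}}{49\cdot8^p}.$$
This proves Proposition 1. $\square$

### C.5 COMPLETING THEOREM 2 & COROLLARY 2

*Proof of Theorem 2.* App. B gives the upper bounds. ReLU students are also signed students, so Theorem 1 gives the lower bound for $p\leq2$.

For $p\geq2$, let $M$ be the power of two in $[2m,4m)$. Let $L$ be the largest power of two not exceeding $\min\{w/2,M\}$, and put $d=M/L$. Either $d=1$, or $L>w/4$ and $d<16m/w\leq E$. The ensemble of Proposition 1 is thus admissible in Definition 1. Since $L\geq\min\{w,m\}/4$, applying the proposition to the student's normalised features proves the lower bound. $\square$

*Proof of Corollary 2.* Apply Proposition 1 with $L=m/2$ and $d=4$, which uses $5m-1$ inputs. Every ReLU student then has $\mathbb D_4\geq2c/m$ for an absolute constant $c>0$. Both correlation kernels take values in $[0,1]$, so for any $t>0$,
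$$\mathbb D_4\leq t^2\,\mathbb D_2+\mathbb P\big[|\rho_{\mathcal S}-\rho_{\mathcal T}|>t\big].$$
Taking $t^2=c/A$ completes the proof. $\square$
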